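# OVERFLOW IN SELF-STABILIZED BLIND SIGNAL SEPARATION: DIVERGENCE WITH BOUNDED SOURCES AND SHARP FAILURE EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The self-stabilized ordered-rotation algorithm of Douglas and Sun separates $m$ negative-kurtosis and $p$ positive-kurtosis sources without renormalizing its demixing matrix. In this paper, we ask whether it can be left running with a constant step size $\beta$. We assume prewhitened mixtures of temporally independent, symmetric sources whose densities are bounded, and bounded below near zero. If $m\ge2$ or $p\ge2$, the answer is no, even for bounded sources. For every $\beta$, the matrix diverges with positive probability, and almost surely it either diverges or becomes asymptotically singular.

We then find, in four cases and as $\beta\to0$, the exponent of the probability of overflow within $\beta^{-2}$ samples from a separating solution. For bounded sources, it has order $\beta^{-1}$ if $m\ge3$ and order $\beta^{-11/9}\log(1/\beta)$ if $(m,p)=(2,0)$. If the heaviest tails have the type $\exp(-\gamma x^\alpha)$, $0<\alpha\le2$, and belong to two positive-kurtosis sources, the order is $\beta^{-\alpha/4}$. If a single such source has the smallest tail exponent, a factor $\log(1/\beta)$ appears, and we obtain the exact constant.

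## 1. INTRODUCTION

Contrast-based blind signal separation (BSS) of prewhitened mixtures requires an orthonormal demixing matrix. Self-stabilized algorithms [1, 2] build a restoring force into the update, so that only multiplications and additions are needed. Douglas and Sun [1] gave such an algorithm for sources of both kurtosis signs, and they proved that its averaged ordinary differential equation (ODE) is locally stable. Self-stabilization is meant to prevent eventual growth of the coefficients, however, and a local analysis of the mean cannot show that it does so.

Earlier work on the long-term behavior of polynomial updates is mainly of two kinds:

- *boundedness results*, in which bounded inputs and a small step size confine the iterates forever, as for Oja's rule [3] and, more recently, for landing methods with bounded gradients [4]; and
- *divergence results*, in which unbounded inputs eventually produce a fatal step, as for the constant modulus algorithm [5], the least-mean-fourth algorithm [6], and Euler schemes with superlinear coefficients [7].

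Large-deviation theory also describes exits from a fixed bounded domain. The exponent has order $1/\beta$ for light-tailed updates [8], and it is set by one large jump for stretched-exponential updates [9].

These results suggest that the algorithm in [1] is safe for bounded sources, and that otherwise the chance of one large sample sets its failure rate. In this paper, we show that both suggestions can be wrong. Under the source assumptions of Section 2, our findings are as follows:

1. With two or more bounded sources, an orthonormal start, and a small step size, divergence is impossible if and only if $m=p=1$.
2. With bounded sources and $m\ge3$, overflow has an exponent of order $1/\beta$, the same order as a mere departure from the separating solution.
3. With two bounded negative-kurtosis sources, the order is $\beta^{-11/9}\log(1/\beta)$.
4. Two Laplacian sources among bounded ones give the order $\beta^{-1/4}$. One Laplacian source among bounded ones gives $\beta^{-1/4}\log(1/\beta)$ times an explicit constant, which is attained by a long burst of impulses.

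To our knowledge, these are the first overflow exponents for a BSS algorithm. Our proofs borrow the control model and drift functions of Markov chain theory [10], as well as the runaway argument of [5]–[7].

## 2. REVIEW OF THE SELF-STABILIZED ALGORITHM

Let $\mathbf v(k)=\Gamma s(k)$, where $\Gamma$ is orthogonal and $n=m+p\ge2$. The algorithm in [1, (51)–(52)] is

$$W(k+1)=W(k)+D_\beta\{Gf(y)\mathbf v^T-\mathrm{tri}[yf^T(y)]W(k)\},\tag{1}$$

where $y=W\mathbf v$, $f_i(y)=y_i^3$, and $\mathrm{tri}$ keeps the lower triangle, including the diagonal. Here $G=\mathrm{diag}(L^2,I_p)$, and $L$ is the leading $m\times m$ block of $\mathrm{tri}[WW^T]$. As in the simulations of [1], there is one step size for each sign. The first $m$ entries of $D_\beta$ equal $-\theta\beta$ and the others equal $\beta$, with $\theta>0$ fixed. All results concern the matrix form (1).

Replacing $W$ by $W\Gamma$, we may take $\Gamma=I$. Let $w_i$ be the rows of $W$, and let a superscript $+$ denote the next iterate. Then

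$$W^+=W+\beta F(W,s),\qquad F_i=\theta_i\sum_{j\le i}y_j^3\,(G_{ij}s-y_iw_j),\tag{2}$$

with $\theta_i=-\theta$ for $i\le m$ and $\theta_i=1$ otherwise. The map $F$ is homogeneous of degree four in $s$, and no row depends on later rows.

**Source assumptions.** The vectors $s(k)$ are i.i.d. Their components are independent and symmetric, with unit variances and finite kurtoses $\kappa_i$. We have $\kappa_i<0$ for $i\le m$ and $\kappa_i>0$ for $i>m$. Each component has a bounded density, and the joint density is bounded below by a positive constant on a ball $\mathbb B$ centered at zero.

Write $W=I+\Delta$. By [1, Theorems 2–4], $E\{F\}=\mathcal J\Delta+O(\|\Delta\|^2)$. Under $\mathcal J$, each entry of $\Delta$ has a positive decay rate, and the only coupling is that an entry below the diagonal is driven by its transpose. Giving the entries below the diagonal a small weight therefore yields a weighted Frobenius norm with

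$$\langle\Delta,\mathcal J\Delta\rangle_*\le-c\|\Delta\|_*^2.\tag{3}$$

Throughout, $\|\cdot\|$ is the Frobenius norm, and $c,C$ are positive constants that do not depend on $\beta$.

## 3. ANALYSIS OF DIVERGENCE

### 3.1. A Point of No Return

**Lemma 1.** *If $r=\|W\|$ exceeds a constant, then for all $\delta>0$,*

$$P\{\|F(W,s)\|\le\delta r^5\}\le C\delta^c.\tag{4}$$

*If $p=0$, then $r^5$ may be replaced by $r^7$. Starting from $W$, the norm is at least squared at every step with probability at least $1-C(\beta r^3)^{-c}$.*

*Proof:* Fix a small $\varepsilon$ and let $i$ maximize $\varepsilon^i|w_i|$. Then $|w_i|\ge cr$, and $|w_j|\le\varepsilon|w_i|$ for $j<i$. At $s=w_i/|w_i|$, the term $j=i$ of the sum in (2) has length $|w_i|^5-|w_i|^3$ if $i>m$, and $|w_i|^7-|w_i|^5$ if $i\le m$. The other terms are smaller by a factor $O(\varepsilon)$. Hence some entry $q(s)$ of $F$ reaches magnitude $cr^5$ on the unit ball, or $cr^7$ if $p=0$.

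The Remez inequality of [11] states that a polynomial $q\ne0$ of degree four satisfies $|q|\le\delta\sup_K|q|$ on at most a fraction $4n\delta^{1/4}$ of the volume of a convex body $K\subset\mathbb R^n$. Using the ball of radius $R\ge1$, we bound the probability in (4) by $C\delta^{1/4}R^n+n/R^2$. For $\delta<1$, take $R=\delta^{-1/(8n)}$.

By (4), a step fails to square the norm with probability at most $C(\beta r^3)^{-c}$. Summing this bound over $r,r^2,r^4,\dots$ completes the proof. □

### 3.2. Divergence for Every Step Size

We first record a property of the leading row $a=w_1$. Put $A=|a|^2$ and $x=a\cdot s$. If $m\ge1$, then

$$A^+-1=(A-1)(1-2\theta\beta Ax^4)+\theta^2\beta^2x^6|A^2s-xa|^2.$$

For bounded sources, small $\beta$, and $A(0)=1$, induction gives

$$1\le A\le1+C\beta,\qquad A^+-A=O(\beta^2x^4).\tag{5}$$

The first row thus behaves as intended. The difficulty lies in the coupling between rows.

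**Theorem 1: Long-Term Behavior of (1).** *Let $W(0)$ be nonsingular.*

*1.1 If $m\ge2$ or $p\ge2$, then for every $\beta>0$, $\|W(k)\|\to\infty$ with positive probability. Almost surely, either $\|W(k)\|\to\infty$ or $\det W(k)\to0$.*

*1.2 If some source is unbounded, then for every $\beta>0$, $\|W(k)\|\to\infty$ almost surely.*

*1.3 If $m=p=1$, the sources are bounded, $W(0)$ is orthogonal, and $\beta$ is small enough, then $W(k)$ is bounded for every input sequence.*

*Proof of 1.1:* Let $\pi(W)$ be the probability of divergence from $W$. By Lemma 1, $\pi\ge1/2$ outside a bounded set. By Lévy's zero-one law, $\pi(W(k))\to0$ on almost every path that does not diverge.

It suffices to show that inputs in $\mathbb B$ can steer any nonsingular $W$ to arbitrarily large norms. Indeed, by continuity, $\pi$ then has a positive lower bound on each compact set of nonsingular matrices, and both assertions follow.

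*The case $m\ge2$.* Put $b=w_2$, $B=r^2=|b|^2$, $g=a\cdot b$, $y=b\cdot s$, and $\psi=gx^3+By^3$. An input $\varepsilon s$ makes one Euler step, of length $\tau=\theta\beta\varepsilon^4$, of the control system

$$\dot a=-x^3(A^2s-xa),\qquad \dot b=-(B\psi+Agx^3)s+y(x^3a+y^3b).\tag{6}$$

Along this system,

$$\begin{aligned}\dot A&=2x^4A(1-A),\\ \dot g&=y^4g-Bx\psi+(1-A)x^3(Ay+gx),\\ \dot B/2&=y^4B-By\psi+(1-A)gx^3y.\end{aligned}\tag{7}$$

Suppose that the closure $\mathcal R$ of the set of reachable pairs $(a,b)$ is compact. Letting $\varepsilon\to0$ shows that $\mathcal R$ is forward invariant under (6). While $a$ and $b$ are linearly independent, we can prescribe $x$ and $y$ by choosing $s$ in their span. We use three stages.

(i) Take $x=1$ and $y=0$. Then $B$ is constant, $A\to1$, and $\dot g=-(A+B-1)g$, so $g\to0$. The determinant $D=AB-g^2$ stays positive, because $\dot D=2(1-A)D+2Bg^2$. Thus $\mathcal R$ contains a pair with $A=1$, $g=0$, and $B>0$.

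(ii) From this pair, take $x=y=1$ for a short time. This makes $0<|g|<r$ and keeps $A=1$.

(iii) Take $x=1$ and $y=-(g/B)^{1/3}$, so that $\psi=0$. Then $\dot g=y^4g$ and $\dot r=y^4r$. The cosine $u=g/r$ is constant, and

$$\dot r=|u|^{4/3}r^{-1/3}.\tag{8}$$

Hence $r\to\infty$, which is a contradiction.

*The case $p\ge2$.* Use inputs in the orthogonal complement of $w_1,\dots,w_m$. These rows then stay fixed. Let $a,b$ now denote the projections of $w_{m+1},w_{m+2}$ on this complement. They are initially independent, and

$$a^+=a+\beta x^3(s-xa),\qquad b^+=b+\beta[y^3(s-yb)-yx^3a].$$

Again suppose that the closure $\mathcal R$ of the reachable pairs is compact.

Given an independent pair in $\mathcal R$, let $e$ be the unit vector along the component of $a$ orthogonal to $b$. Apply the input $\varepsilon e$ repeatedly. Then $b$ is fixed, the number $\chi=a\cdot e>0$ obeys $\chi^+=\chi+\beta\varepsilon^4\chi^3(1-\chi^2)$, and the rest of $a$ is multiplied by $1-\beta\varepsilon^4\chi^4$. For small $\varepsilon$, we get $a\to e$, so $(e,b)\in\mathcal R$.

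Among the pairs in $\mathcal R$ with $|a|=1$ and $a\perp b$, choose one that maximizes $|b|$. The input $\varepsilon a+yb/|b|^2$ gives

$$|b^+|^2=|b|^2+\beta^2\varepsilon^6y^2+O(y^4).$$

For small $y\ne0$, the new pair is independent and has a longer $b$. The preceding paragraph then contradicts maximality. □

*Proof of 1.2:* For either sign of $\theta_1$, (2) shows that $|a^+|\ge|a|$ whenever $|a|\le1$, where $a=w_1$. Also, $a^+\ne0$ almost surely. Hence $a(k)$ does not tend to zero.

Let $s_h$ be unbounded. For $a\ne0$ and almost all values of the other sources, $x^3(G_{11}s-xa)$ is a nonconstant polynomial in $s_h$. Thus $|a^+|$ exceeds any given level with a positive probability, which is lower semicontinuous in $a$. By Lemma 1, $\pi$ has a positive lower bound on $\{|a|\ge\delta\}$ for every $\delta>0$. Lévy's law gives the result. □

*Proof of 1.3:* Use $a,b,A,B,g,x,y$ for the two rows as in the first case above. Put

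$$\omega=\beta x^3y,\quad J=A+\theta A^2,\quad \Psi=B-g^2/J,\quad \mathcal D=\beta y^4+\beta x^4g^2+\omega^2.$$

By (5), $\Psi\ge\theta B/(1+\theta)$. On bounded sets, (2) and (5) give

$$\begin{aligned}b^+-b&=-\omega a+\beta y^3(s-yb),\\ g^+-g&=-J\omega+\theta\beta x^4g+\beta y^3(x-yg)+O(\beta^2|xy|^3+\beta^2x^4|\omega|),\end{aligned}$$

and $J^+-J=O(\beta^2x^4)$. Expanding the squares yields, uniformly as $\beta\to0$,

$$\Psi^+-\Psi=-2\beta y^4(\Psi-1)-\frac{2\beta}{J}(\theta x^4g^2+gxy^3)-\theta A^2\omega^2+o(\mathcal D).$$

Young's inequality gives $|gxy^3|\le\theta x^4g^2/2+CB^{1/3}y^4$. For a large constant $\Psi_0$ and small $\beta$, it follows that $\Psi$ cannot increase while it lies in $[\Psi_0,\Psi_0+1]$. Its steps are $O(\beta)$, so it never crosses this interval. □

*Remark:* Theorem 1.2 is the analogue of the divergence result in [5]. Theorem 1.1 has a different cause, since it uses only small inputs. The force that restores a row's length is proportional to the fourth power of that row's output, whereas the disturbance from earlier rows is of lower order. The row can therefore grow while its output is nearly silent. In particular, under Theorem 1.1 the algorithm has no stationary distribution on the nonsingular matrices.

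## 4. FAILURE EXPONENTS

We now start at the separating solution $W(0)=I$ and define the overflow time

$$T=\min\{k:\|W(k)\|\ge1/\beta\}.$$

By Lemma 1, the growth after time $T$ is at least doubly exponential with probability tending to one. We say that (1) has *failure exponent* $\Lambda(\beta)$ if, for all small $\beta$,

$$e^{-C\Lambda}\le P\{T\le k\}\le k\,e^{-c\Lambda}\qquad\text{for all }k\ge\beta^{-2}.\tag{9}$$

The exponent is *exact* if $c$ and $C$ can be taken arbitrarily close to one. The *cost* of an event is minus the logarithm of its probability.

### 4.1. A Drift Bound

Let $Z\ge0$ be a function of the state with $Z(W(0))\le z_0<z_1$, and let $\mathcal S$ be a set of inputs. Suppose that $E\{Z^+;s\in\mathcal S\}\le Z+z_0$ whenever $Z<z_1$. Stop the process when $Z\ge z_1$, and set it to zero if an input outside $\mathcal S$ occurs first. Markov's inequality gives

$$P\{Z\text{ reaches }z_1\text{ by time }k\}\le(k+1)z_0/z_1+kP\{s\notin\mathcal S\}.\tag{10}$$

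The following consequence is of the type found in [8, 9].

**Lemma 2.** *If $E\exp(c|s|^\alpha)<\infty$ for some $c>0$ and $0<\alpha\le4$, then the upper bound in (9) holds with $\Lambda=\beta^{-\alpha/4}$.*

*Proof:* Take $V=\|\Delta\|_*^2$, $N=\varepsilon\beta^{-\alpha/4}$, and $\mathcal S=\{\beta|s|^4\le1\}$. Fix a small $\rho$. For $V<\rho$ and $s\in\mathcal S$, we have $|V^+-V|\le C\beta|s|^4$, so $N|V^+-V|\le C\varepsilon|s|^\alpha$. Taylor's formula and (3) give

$$E\{e^{N(V^+-V)};\mathcal S\}\le1-N\beta(cV-C\beta-C\varepsilon).$$

For small $\varepsilon$, this is at most 1 when $V\ge\rho/2$, and at most 2 otherwise. Apply (10) with $Z=e^{NV}$, $z_0=e^{N\rho/2}$, and $z_1=e^{N\rho}$. □

### 4.2. Bounded Sources

**Theorem 2: Failure Exponents for Bounded Sources.** *Let all sources be bounded.*

*2.1 If $m\ge3$, then (1) has failure exponent $\beta^{-1}$.*

*2.2 If $m=2$ and $p=0$, then (1) has failure exponent $\beta^{-11/9}\log(1/\beta)$.*

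Both proofs use the following observation. Any fixed finite trajectory of the control system can be followed to any fixed accuracy at cost $O(1/\beta)$. To do so, scale its input into the interior of $\mathbb B$, require each of $O(1/\beta)$ samples to lie within a small fixed distance of that input, and apply Gronwall's inequality.

*Proof of 2.1:* Lemma 2 with $\alpha=4$ gives the upper bound. For the lower bound, we use the first two rows to drive the third.

Put $b=w_3$, $B=r^2=|b|^2$, and $g_j=w_j\cdot b=ru_j$ for $j=1,2$. Suppose that $w_1,w_2$ are nearly orthonormal, $|u|\le1/2$, and $r$ is large. For bounded $x_1,x_2,q$, there is a bounded input that produces the outputs $(x_1,x_2,-qr^{-1/3})$. Define $\varphi=u_1x_1^3+u_2x_2^3-q^3$. The third entry of $L^2f$ is $r^3\varphi+O(r)$. In the time scale of (6), we obtain

$$\dot b=-r^3\varphi s+O(r),\quad \dot g_j=-r^3\varphi x_j+O(r),\quad \dot B/2=r^{8/3}\varphi q+O(r^{2/3}),\tag{11}$$

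while $\dot w_1$ and $\dot w_2$ are $O(1)$. Let

$$\Psi=\tfrac38B^{4/3}+\tfrac35\big(|g_1|^{4/3}+|g_2|^{4/3}\big).$$

Then, as $r\to\infty$,

$$\dot u=-r^2[\varphi x+o(1)],\qquad \dot\Psi=r^{10/3}\Big[\varphi\Big(q-0.8\sum_ju_j^{1/3}x_j\Big)+o(1)\Big].\tag{12}$$

Consider the three moves

$$(x_1,x_2,q)=(1,0,0.45),\quad(0,1,0.45),\quad(1,1,0.7)$$

at $u_*=(1/8,1/8)$. For the first two, $\varphi>0$ and the factor multiplying it in $\dot\Psi$ is $0.05$. For the third, $\varphi<0$ and this factor is $-0.1$. All three moves therefore increase $\Psi$. They push $u$ in the directions $(-1,0)$, $(0,-1)$, and $(1,1)$, which positively span the plane. Hence, throughout a small disk about $u_*$, every move increases $\Psi$, and some move satisfies

$$(u-u_*)\cdot\varphi x\ge c|u-u_*|.\tag{13}$$

To enter this disk from $W=I$, apply stages (ii), (iii), and (i) to rows 1 and 3. The inputs lie in the span of $e_1$ and $e_3$, so row 2 stays fixed. This makes $r$ as large and $u$ as small as desired. By (12), the third move then carries $u$ to $u_*+o(1)$ in time $O(r^{-2})$, and it changes $w_1$, $w_2$, and $\log r$ by $o(1)$. We can thus enter the disk at cost $O(1/\beta)$, with $r$ near a large constant $r_0$.

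From now on, choose a move satisfying (13) at each step, and scale its input into the interior of $\mathbb B$ by a fixed factor. Require the sample to lie within $r^{-10}$ of this input, at cost $O(\log r)$. The Lipschitz constant of the first three rows of $F$ in $s$ is $O(r^7)$, so (11) is unaffected. The Euler step has length $\tau\asymp\beta$.

While $r\le\beta^{-2/5}$, the number $\eta=\tau r^2$ tends to zero with $\beta$. The second-order part of the step is $O(\tau^2r^3)$ in $g_j$, and it is nonnegative and $O(\tau^2r^6)$ in $B$. Hence $u^+-u=-\eta[\varphi x+o(1)]$, and

$$|u^+-u_*|^2\le|u-u_*|^2-c\eta|u-u_*|+C\eta^2.$$

The disk is therefore invariant. Since $\Psi$ is convex in $(B,g_1,g_2)$, we also have

$$\Psi^+-\Psi\ge c\beta\Psi^{5/4}.$$

At most $1+C2^{-l/4}/\beta$ steps are spent with $2^l\le\Psi<2^{l+1}$, each at cost $O(l)$. The total cost and the number of steps are thus $O(1/\beta)$. The total displacement of $w_1,w_2$ is $O(r_0^{-2/3})+o(1)$, so these rows remain nearly orthonormal. Once $r>\beta^{-2/5}$, Lemma 1 gives overflow within two steps with probability tending to one. □

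*Proof of 2.2:* We use the notation of (6)–(8).

*Lower bound.* Follow stage (ii) at cost $O(1/\beta)$. Then apply the feedback of stage (iii), scaled into $\mathbb B$, with tolerance $\beta^3$. Each step costs $O(\log(1/\beta))$. Fix a large $M$. While $r\le M\beta^{-1/6}$ and $u$ is near its starting value, we have $\dot b=O(r)$, and (5) and (7) show that both $\log|g|$ and $\log r$ change by

$$\tau|u|^{4/3}r^{-4/3}+O(\beta^2).$$

Thus $r^{4/3}$ gains at least $c\beta$ per step. It follows that $r$ reaches $M\beta^{-1/6}$ within $O(\beta^{-11/9})$ steps, during which $\log|u|$ changes by only $O(\beta^{7/9})$.

Now $\beta r^6\ge M^6$. By Lemma 1 with $p=0$, each further step at least doubles $\|W\|$ with probability at least $1/2$. Overflow follows at an additional cost $O(\log(1/\beta))$.

*Upper bound.* Let $r_0\le r\le\varepsilon\beta^{-1/6}$, with $r_0$ large and $\varepsilon$ small, and let $\tau=\theta\beta$. Define

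$$X=g^{1/3}x,\quad Y=B^{1/3}y,\quad \Psi=\tfrac38B^{4/3}+\tfrac34|g|^{4/3},\quad \mathcal D=B(X+Y)(X^3+Y^3)\ge0.$$

Then $\psi=X^3+Y^3$, $|X|\le Cr^{1/3}$, and $|Y|\le Cr^{5/3}$. Factoring $X^3+Y^3$ gives

$$\psi^2\le C(X^2+Y^2)\mathcal D/B,\qquad \mathcal D\ge cBY^4\ \text{ if }|Y|\ge2|X|.\tag{14}$$

By (5), (7), and (14),

$$\dot\Psi\le-\mathcal D+2Y^4+C\beta r^{8/3}\le-\tfrac34\mathcal D+Cr^{4/3}.$$

We next bound the discretization error. From (6), $|\dot b|\le C(B|\psi|+r)$, so (14) gives $|\dot b|^2\le C(r^{16/3}\mathcal D+r^2)$. Also, $\tau|\dot b|\le C\varepsilon^6r$. The Taylor remainder of $|b|^{8/3}$ and the term $\tau^2g^{1/3}\dot a\cdot\dot b$ together contribute at most

$$C\tau^2(r^{2/3}|\dot b|^2+1)\le C\tau(\varepsilon^6\mathcal D+r^{4/3}).$$

The remainder of $|g|^{4/3}$ is at most

$$C|g^+-g|^{4/3}\le C(\tau B|\psi|)^{4/3}+C(\tau r)^{4/3}.$$

If $|Y|\ge2|X|$, the first term on the right is at most $C\tau(\tau B)^{1/3}\mathcal D$. Otherwise, $\psi^2\le Cr^{-4/3}\mathcal D$, and Young's inequality bounds this term by $C\tau(\tau r^4)^{1/3}(\mathcal D+r^{4/3})$. Both $\tau B$ and $\tau r^4$ tend to zero. Hence, for every input,

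$$\Psi^+-\Psi\le\tau(Cr^{4/3}-\mathcal D/2).\tag{15}$$

Put $U=\Psi^{1/2}\asymp r^{4/3}$. By (15), $U^+-U\le C\beta$ always. If $|y|\ge1$, then (14) gives $\mathcal D\ge cr^{14/3}$, and so $U^+-U\le-c\beta r^{10/3}$. Since the densities are bounded, $P\{|y|<1\}\le C/r$.

Take $Z=\exp(\nu U\log U/\beta)$ with $\nu$ small, and enlarge $r_0$ if necessary. Then $Z^+/Z\le r^{1/2}$ always, and $Z^+/Z\le1/2$ when $|y|\ge1$. Thus $E\{Z^+\}\le Z$. For $r<r_0$, we have $Z^+\le e^{C/\beta}$. Apply (10) with $z_0=e^{C/\beta}$ and with $z_1$ equal to the value of $Z$ at $U=c\beta^{-2/9}$. Since $\log z_1\asymp\beta^{-11/9}\log(1/\beta)$, the result follows. □

*Remark:* With two rows, $r^{4/3}$ can grow only linearly in time, and ordinary samples become destabilizing at $r\asymp\beta^{-1/6}$. This accounts for the power $11/9=1+\frac43\cdot\frac16$. A third row allows the control system to escape in finite time.

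### 4.3. Unbounded Sources

**Theorem 3: Failure Exponents for Unbounded Sources.** *Suppose that a positive-kurtosis source $s_h$ satisfies*

$$-\log P\{|s_h|>x\}\sim\gamma x^\alpha\quad(x\to\infty),\qquad \gamma>0,\quad0<\alpha\le2.\tag{16}$$

*3.1 Suppose that a second positive-kurtosis source satisfies (16) with the same $\alpha$ and its own $\gamma$, and that $E\exp(c|s|^\alpha)<\infty$ for some $c>0$. Then (1) has failure exponent $\beta^{-\alpha/4}$.*

*3.2 Suppose instead that the vector $s'$ of the other sources satisfies $\log(-\log P\{|s'|>x\})/\log x\to\alpha'\in(\alpha,\infty]$, where $\alpha'=\infty$ includes bounded sources. Then (1) has the exact failure exponent*

$$\Lambda=\frac{\gamma K(\alpha)}4\Big(1-\frac\alpha{\alpha'}\Big)\beta^{-\alpha/4}\log\frac1\beta,\qquad K(\alpha)=\min_{\lambda>2}\frac{\lambda^{\alpha/4}}{\log(\lambda-1)}.\tag{17}$$

*Proof:* In this proof, write

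$$z=\beta^{1/4}s=\ell e_h+\xi,\qquad \lambda=\ell^4,\qquad w_h=ue_h+t,\qquad d=u-1,$$

where $\xi,t\perp e_h$. For Theorem 3.2, put $\sigma=(1-\alpha/\alpha')/4$ and $K=K(\alpha)$. Note that $W^+=W+F(W,z)$. If $\xi=0$ and the rows before $h$ are bounded, then

$$\begin{aligned}u^+&=u+\lambda u^3(1-u^2)-\lambda u\sum_{j<h}W_{jh}^4,\\ t^+&=(1-\lambda u^4)t+O\big(\lambda|u|\max_{j<h}|W_{jh}|^3\big),\end{aligned}\tag{18}$$

and the rows before $h$ change by $O(\lambda\max_{j<h}|W_{jh}|^3)$.

*Upper bounds.* Lemma 2 covers Theorem 3.1. For Theorem 3.2, let $\Delta^\circ$ be $\Delta$ with its $(h,h)$ entry set to zero. Fix small $\nu,\varepsilon>0$ and define

$$Q=\|\Delta^\circ\|_*^4+\nu d^2+Q_0,\qquad Q_0=\beta^{4\sigma-\varepsilon},\qquad N=\tfrac14(1-\varepsilon)\gamma K\beta^{-\alpha/4}.$$

We work where $Q<\beta^\varepsilon$. With $q=Q^{1/4}$, we have $\Delta=O(q)$ and $d=O(q^2)$. Let $\mathcal S$ be the set where $|\ell|\le\beta^{-\varepsilon/100}$ and $|\xi|\le\beta^{\sigma-\varepsilon/100}$. The tail assumptions give $P\{s\notin\mathcal S\}\le\exp(-\beta^{-\alpha/4-c})$, which is negligible.

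To first order, the input $z=\ell e_h$ multiplies $\Delta_{hj}$ for $j\ne h$, and $\Delta_{jh}$ for $j>h$, by $1-\lambda$. It leaves the other entries of $\Delta^\circ$ unchanged. Moreover, $F_{hh}(I,z)=0$ for every $z$. Together with (18), these facts give

$$\|\Delta^{\circ+}\|_*\le\max(1,|1-\lambda|)\|\Delta^\circ\|_*+C\eta q,\qquad |d^+|\le|1-2\lambda||d|+C\eta q^2,$$

where $\eta=|z|^3(|\xi|/q+|z|q)$. On $\mathcal S$, we have $\eta\le\beta^{\varepsilon/5}|z|^\alpha$. Consequently,

$$Q^+\le\Phi^2(1+C\eta)^4Q,\qquad \Phi=\max\{1,(\lambda-1)^2,2\lambda-1\}.$$

The definition of $K$, applied at $\lambda$ and at $2\lambda$, shows that $\log\Phi\le2\lambda^{\alpha/4}/K$. Hence, on $\mathcal S$,

$$(Q^+/Q)^N\le\exp\{(1-\varepsilon)\gamma|s_h|^\alpha+o(1)|s|^\alpha\}.\tag{19}$$

Let $R=\log^{2/\alpha}(1/\beta)$. By (19) and the tail assumptions, the inputs with $|s|>R$ contribute at most $\exp(-c\log^2(1/\beta))$ to $E\{(Q^+/Q)^N;\mathcal S\}$.

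For $|s|\le R$, the increments of $\Delta^\circ$ and $d$ are $O(\beta R^4)$ and $O(\beta R^4q)$, respectively. Thus $H=Q^+/Q-1$ is $O(\beta R^4/q)$, and $NH\to0$ uniformly. The mean field of $d$ is $-2(\kappa_h+3)d+O(\|\Delta\|^2)$. For small $\nu$, Young's inequality absorbs the cross term $\nu|d|\|\Delta^\circ\|^2$, and (3) gives

$$E\{H;|s|\le R\}\le-c\beta(1-Q_0/Q)+C\beta^2R^8/q^2.$$

Using $(1+H)^N\le1+NH+N^2H^2$, we obtain

$$E\{(Q^+/Q)^N;\mathcal S\}\le1-N\beta\big[c(1-Q_0/Q)-CN\beta R^8/q^2-o(1)\big].$$

Since $\alpha\le2$ and $\sigma\le1/4$, we have $N\beta/q^2\le C\beta^{\varepsilon/2}$. The expectation is therefore at most 1 when $Q\ge2Q_0$, and at most 2 otherwise. Apply (10) with $Z=Q^N$, $z_0=(2Q_0)^N$, and $z_1=\beta^{\varepsilon N}$. Then $\log(z_1/z_0)=(1-O(\varepsilon))\Lambda$, as required.

*Lower bounds.* Call a sample an *impulse* if $|s'|\le\beta^{10}$. This restriction costs $O(\log(1/\beta))$. Before time $T$, an impulse with bounded $\lambda$ obeys (18) up to an error $O(\beta)$. By (16), for fixed $\varepsilon>0$, the event $x\le|s_h|\le(1+\varepsilon)x$ costs $(\gamma+o(1))x^\alpha$.

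In the construction below, the rows before $h$ stay within $O(\beta^c)$ of their initial values. This is because there are only $O(\log(1/\beta))$ impulses, and their effect on these rows is cubic in the deviation. Fix a small $\rho>0$.

*Step 1: reaching $\rho\le|w_h-e_h|\le C\rho$.* For Theorem 3.1, label the two sources so that their indices satisfy $h<j$. Take one sample with $1\le|\ell|\le2$ and $2\rho\le|z_j|\le3\rho$, and with all remaining sources at most $\beta^{10}$ in magnitude. Then $d=0$ and $t=\ell^3z_je_j+o(1)$. The cost is $O(\beta^{-\alpha/4})$.

For Theorem 3.2, take one sample with $1\le|\ell|\le2$ and $\beta^{\sigma+\varepsilon}\le|\xi|\le C\beta^\sigma$. This also costs $O(\beta^{-\alpha/4})$. It produces $t=\ell^3\xi+O(|\xi|^3)$ and moves the earlier rows by $O(|\xi|^3)$.

Next apply impulses with $\lambda\in[\lambda_*,\lambda_*+\varepsilon]$, where $\lambda_*$ attains the minimum in (17). While $|w_h-e_h|<\rho$, each of them multiplies $|t|$ by at least $\lambda_*-1-O(\rho)$. The target is therefore reached after at most

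$$(1+O(\varepsilon+\rho))\,\frac{\sigma\log(1/\beta)}{\log(\lambda_*-1)}$$

impulses. Their total cost is at most $(1+O(\varepsilon+\rho))\Lambda$.

*Step 2: making $|d|$ at least a constant.* When the earlier rows equal $e_1,\dots,e_{h-1}$, they are stationary under the averaged ODE, and

$$\dot u=\kappa_hu^3+3|w_h|^2u-u\Big(\sum_j\kappa_jW_{hj}^4+3|w_h|^4\Big)=-3|t|^2+O(|d|+|t|^4).$$

Hence there is a constant $\delta>0$ such that either $|d|\ge\delta$ already, or the ODE reaches $|d|\ge2\delta$ after a short fixed time. In the second case, let the algorithm run freely for the corresponding $O(1/\beta)$ steps. By Doob's and Gronwall's inequalities, its first $h$ rows follow the ODE to within $O(\beta^c)$ with probability tending to one. In either case, we obtain $\delta\le|d|\le1/2$.

*Step 3: runaway.* By (18), one impulse with $\lambda$ between a large constant and twice that constant makes $|u|\ge2$. Thereafter, use impulses with $x\le|s_h|\le2x$, where

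$$x=\max\{M,\,2\beta^{-1/4}/|u|\}$$

and $M$ is a large constant. Then $\lambda$ is bounded and $\lambda u^4\ge16$, so $|u|$ at least doubles at each step. Overflow occurs within $O(\log(1/\beta))$ steps. The amplitudes decrease geometrically until they reach $M$, so the total cost is $O(\beta^{-\alpha/4})$.

The construction takes $O(1/\beta)$ steps in all. This proves Theorem 3.1, and letting $\varepsilon,\rho\to0$ proves Theorem 3.2. □

*Remark:* An impulse in one source alone leaves an exactly separating matrix unchanged. It can only amplify an error that is already present. The other sources supply an error of size about $\beta^\sigma$, and the logarithm in (17) counts the impulses needed to amplify it.

## 5. EXAMPLES

Table 1 applies the theorems to the two source types simulated in [1]. A unit-variance Laplacian source has $\alpha=1$ and $\gamma=\sqrt2$, and $K(1)\approx0.683$. The entries are analytical results.

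**Table 1: Overflow for uniform and Laplacian sources**

| Sources | Probability of divergence, for every $\beta$ | Failure exponent |
|---|---|---|
| Two uniform and two Laplacian | One | Order $\beta^{-1/4}$ |
| One Laplacian, the rest uniform | One | Exactly $\frac{\sqrt2}{4}K(1)\,\beta^{-1/4}\log(1/\beta)$ |
| Three or more uniform | Positive | Order $\beta^{-1}$ |
| Two uniform | Positive | Order $\beta^{-11/9}\log(1/\beta)$ |

The first row is the mixture used in [1], where $\beta=0.0004$ and $\beta^{-1/4}\approx7$. Doubling this scale requires a step size sixteen times smaller. For uniform sources alone, overflow remains possible but becomes rare much faster as $\beta$ decreases.

## 6. CONCLUSIONS

In this paper, we have shown that the local stability of the self-stabilized ordered-rotation algorithm does not extend to indefinite operation. Under the assumptions of Section 2, two sources of the same kurtosis sign suffice for eventual failure at any constant step size, even when all sources are bounded. We have also given matching upper and lower overflow exponents in four cases, including one with an exact constant.

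Two questions remain open for bounded sources. We have not determined the exponent when $m\le2$ and $p\ge1$, apart from the safe case $m=p=1$. Nor have we decided whether the singular alternative in Theorem 1.1 can occur without divergence.

## 7. REFERENCES

[1] S.C. Douglas and X. Sun, "Blind signal separation of arbitrary mixtures: Adaptive algorithms and stability analyses," Dept. of Electrical Engineering, Southern Methodist University.

[2] S.C. Douglas, "Self-stabilized gradient algorithms for blind source separation with orthogonality constraints," *IEEE Trans. Neural Networks*, vol. 11, 2000.

[3] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.*, vol. 106, 1985.

[4] P. Ablin, S. Vary, B. Gao, and P.-A. Absil, "Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints," *J. Mach. Learn. Res.*, vol. 25, 2024.

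[5] O. Dabeer and E. Masry, "Convergence analysis of the constant modulus algorithm," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[6] V.H. Nascimento and J.C.M. Bermudez, "Probability of divergence for the least-mean fourth algorithm," *IEEE Trans. Signal Processing*, vol. 54, 2006.

[7] M. Hutzenthaler, A. Jentzen, and P.E. Kloeden, "Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients," *Proc. R. Soc. A*, vol. 467, 2011.

[8] P. Dupuis and H.J. Kushner, "Stochastic approximation and large deviations: Upper bounds and w.p.1 convergence," *SIAM J. Control Optim.*, vol. 27, 1989.

[9] P. Imkeller, I. Pavlyukevich, and T. Wetzel, "First exit times for Lévy-driven diffusions with exponentially light jumps," *Ann. Probab.*, vol. 37, 2009.

[10] S.P. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability* (London: Springer, 1993).

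[11] Yu.A. Brudnyi and M.I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.
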